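\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}

\setlist[enumerate]{itemsep=-1mm,label=\textup{(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\jr}{\langle r\rangle}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title{A Weyl Law for Principal Component Analysis\\ on Non-Compact Manifolds with Curvature of One Sign}
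\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a Weyl law for the principal variances $\sigma_k^2$ in the heat-kernel principal component analysis of Hartmann, Li and Mio. Let $M$ be a complete, non-compact $d$-manifold of bounded geometry that either has non-negative sectional curvature or is a Cartan--Hadamard manifold, and let $\theta\in[0,\infty]$ be its asymptotic volume ratio. At every fixed scale, and for every compactly supported probability measure that is not singular with respect to volume,
\[
\lim_{k\to\infty}\frac{\log(1/\sigma_k^2)}{k^{1/d}\log k}=\frac1d\Big(\frac{d!}{\theta}\Big)^{1/d}.
\]
A distribution confined to an arbitrarily small ball therefore detects the geometry of $M$ at infinity. The law also holds under non-negative Ricci curvature, provided that $\theta=0$ or that the volume ratio of balls of radius $R$ converges at a rate $(\log R)^{-p}$ with $p>1$. A four-dimensional example shows that it can fail when $p=1$. The main tool is a trace inequality that controls the decay of most solutions in a large space of solutions of the heat equation. It needs only an integral bound on the Hessian of the squared distance.

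\bigskip
\noindent
{\em Keywords:} Covariance on manifolds, principal component analysis, heat kernel, eigenvalue decay, Weyl law, asymptotic volume ratio.

\medskip
\noindent
{\em 2020 Mathematics Subject Classification:} 58J35, 35P20, 53C21, 62R30, 62H25
\end{abstract}

\section{Introduction}\label{S:intro}

The eigenvalues of a covariance operator tell us how many principal components are needed to describe a distribution to a given accuracy. Hartmann, Li and Mio \cite{HLM} recently defined covariance and principal component analysis (PCA) for a probability measure $\mu$ on a $d$-dimensional Riemannian manifold $(M,g)$ of bounded geometry. Their operator usually has infinite rank, and they leave the decay of its eigenvalues as a problem for further study. This paper addresses that problem for compactly supported measures on non-compact manifolds.

We first recall the construction. Fix a scale $t>0$ and let $k_t$ be the heat kernel. A point $y\in M$ is encoded by the square-integrable vector field $v_y=\nabla_xk_t(\cdot,y)$, and the covariance of $\mu$ is
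\begin{equation}
\Sigma_\mu=\int_M(v_y-\bar v)\otimes(v_y-\bar v)\,d\mu(y),\qquad \bar v=\int_Mv_y\,d\mu(y).
\end{equation}
Its eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ are the {\em principal variances}. For the uniform distribution on a closed manifold they are computed in \cite{HLM} from the Laplace spectrum, and $\log(1/\sigma_k^2)$ is of order $k^{2/d}$. For the Gaussian kernel on a cube in $\real^d$, the corresponding order is $k^{1/d}\log k$. It is natural to ask which feature of the pair $(M,\mu)$ governs the rate in general.

The answer found here involves neither the scale nor the shape of the distribution. Let $V(R)$ be the volume of the ball of radius $R$ about a base point, let $\omega_d$ be the volume of the Euclidean unit ball, and set
\begin{equation}
\Theta(R)\coloneqq\frac{V(R)}{\omega_dR^d},\qquad\theta\coloneqq\lim_{R\to\infty}\Theta(R).
\end{equation}
When it exists, $\theta\in[0,\infty]$ is the {\em asymptotic volume ratio}. Suppose that $M$ is complete, non-compact and of bounded geometry, and that $\mu$ has compact support and a non-zero absolutely continuous part. Our main result, Theorem \ref{T:weyl}, states that
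\begin{equation}\label{E:law}
\lim_{k\to\infty}\frac{\log(1/\sigma_k^2)}{k^{1/d}\log k}=\frac1d\Big(\frac{d!}{\theta}\Big)^{1/d}
\end{equation}
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $M$ has non-negative sectional curvature;
\item $M$ is a Cartan--Hadamard manifold, that is, simply connected with non-positive sectional curvature;
\item $\Ric\ge0$, and either $\theta=0$ or $\Theta(R)-\theta=O((\log R)^{-p})$ for some $p>1$;
\item $M$ is conical at infinity in an integral sense, with no restriction on the sign of the curvature.
\end{enumerate}
No symmetry or analyticity is assumed. The exponent in (c) is optimal: Theorem \ref{T:example} gives a metric on $\real^4$ with $\Ric\ge0$ and $p=1$ for which \eqref{E:law} is false.

When $\theta$ is $0$ or $\infty$, formula \eqref{E:law} says only that the decay is faster or slower than in Euclidean space, so we add two further results. On every manifold of bounded geometry considered here, $\log(1/\sigma_k^2)\ge ck^{1/d}$ for large $k$ (Theorem \ref{T:upper}). If $M$ has non-negative sectional curvature and a pole, and $V(R)=R^{\alpha+o(1)}$, then $\log(1/\sigma_k^2)=k^{2/(d+\alpha)+o(1)}$ (Theorem \ref{T:growth}).

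The difficult half of \eqref{E:law} is the lower bound on $\sigma_k$. One has to produce about $\theta n^d/d!$ independent solutions of the heat equation that start in a ball of radius comparable to $\sqrt n$ and are still visible, with amplitude roughly $n^{-n/2}$, on the support of $\mu$. This is a quantitative unique continuation problem across an unbounded range of scales. The usual method follows the frequency of each solution, and it requires pointwise Hessian bounds for a smooth weight. The squared distance is not smooth at the cut locus, and under a Ricci bound its Hessian is controlled only on average. We therefore follow a whole space of solutions at once and allow a small fraction of it to be lost. Proposition \ref{P:counting} bounds the number of lost dimensions by a trace norm, which is in turn bounded by an integral of the Hessian defect.

Earlier results on such spectra concern mostly Euclidean or compact spaces. Widom \cite{Widom} found the logarithmic eigenvalue asymptotics of Gaussian-type convolution kernels on an interval. K\"uhn \cite{Kuhn} determined the order of the metric entropy for the Gaussian kernel on a cube, and Belkin \cite{Belkin} proved upper bounds of the form $\exp(-ck^{1/d})$ for smooth radial kernels on bounded subsets of $\real^d$. Castillo, Kerkyacharian and Picard \cite{CKP} obtained entropy estimates for heat kernels on compact spaces, using the discrete spectrum of the Laplacian. Heat-kernel Gaussian processes on non-compact symmetric spaces are constructed in \cite{ASTB}. We know of no earlier asymptotic formula of the type \eqref{E:law} on a curved non-compact manifold.

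The closest geometric antecedents concern harmonic functions of polynomial growth. Colding and Minicozzi \cite{CM98} and Li and Wang \cite{LiWang} proved Weyl-type upper bounds for the dimensions of these spaces, and Huang \cite{Huang} obtained asymptotics involving $\theta$ when the tangent cone at infinity is unique. There the radius tends to infinity before the degree does, whereas here the two grow together. Our upper bound combines the determinant argument of \cite{LiWang} with the exponential weights of Davies \cite{Davies}. Parabolic frequency is due to Poon \cite{Poon}; for versions on manifolds, and for the role of Hamilton's matrix Harnack inequality \cite{Hamilton}, see \cite{LiKWang,CM22}. The sign exploited in Proposition \ref{P:counting} is the one that drives Brockett's double bracket flow \cite{Brockett}. The passage from a fixed ball to the measure $\mu$ uses a theorem of Logunov and Malinnikova \cite{LM} in the manner of Burq and Moyano \cite{BM}. Our counterexample is a metric of the kind introduced by Perelman \cite{Perelman}. Metrics with non-unique tangent cones also appear in the recent counterexample \cite{OpenAI} to the integer-degree form of Yau's comparison question for harmonic functions.

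\paragraph{Organization.} Section \ref{S:prelim} collects the background material. Section \ref{S:upper} introduces a weighted heat flow and proves the upper bounds. The counting inequality is the subject of Section \ref{S:counting}, and Section \ref{S:lower} derives the lower bounds. The Weyl law is proved in Section \ref{S:weyl}, and its failure at the critical rate in Section \ref{S:example}. Section \ref{S:summary} discusses what remains open. Two technical lemmas are proved in the Appendix.

\section{Preliminaries}\label{S:prelim}

Throughout, $M$ is connected, complete and non-compact, of dimension $d\ge2$. It has {\em bounded geometry}: the injectivity radius is positive, and the curvature tensor and each of its covariant derivatives are bounded. We fix $o\in M$ and write $r=d_g(o,\cdot)$, $\jr=1+r$, $B_R=\{r<R\}$ and $V(R)=vol(B_R)$. Unlabeled norms and inner products of functions are those of $L^2(M)$. For a compact operator $T$, we write $\sigma_k(T)$ for the $k$th singular value and $\|T\|_1$ for the trace norm. Constants $c,C>0$ may change from line to line, but never depend on the large parameters $k$, $L$ and $n$.

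\begin{definition}
A probability measure on $M$ is {\em admissible} if it has compact support and is not singular with respect to $vol$. For a compactly supported $\mu$ and a scale $t>0$, we set
\[
N(L)=N_t(L)\coloneqq\#\{k\colon\sigma_k^2\ge e^{-L}\},\qquad
I(L)\coloneqq\int_{-\infty}^LN(L')\,dL'=\sum_k\log_+(e^L\sigma_k^2).
\]
\end{definition}

We use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item For $s$ in a bounded interval, $|\nabla_x^jk_s(x,y)|\le C_js^{-(d+j)/2}e^{-d_g^2(x,y)/5s}$. Moreover, $(4\pi s)^{d/2}k_s(x,x)\to1$ uniformly in $x$ as $s\to0$, the operator $\cos(z\sqrt{-\Delta})$ propagates supports at unit speed for real $z$, and $V(R)\le Ce^{CR}$ \cite{CGT,LY}.
\item If $R\ge1$ and $\int_{B_R}u=0$, then $\|u\|_{L^2(B_R)}\le e^{CR}\|\nabla u\|$ \cite{Buser}.
\item Let $\Omega\subseteq M\times\real$ be open, connected and relatively compact, let $K\subseteq M$ be compact with $K\times\{0\}\subseteq\Omega$, and let $v_0>0$. There are $C>0$ and $\alpha\in(0,1)$ such that
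\[
\sup_{K\times\{0\}}|\nabla\Phi|\le C\Big(\sup_{K'\times\{0\}}|\nabla\Phi|\Big)^\alpha\Big(\sup_\Omega|\nabla\Phi|\Big)^{1-\alpha}
\]
for every harmonic function $\Phi$ on $\Omega$ and every measurable $K'\subseteq K$ with $vol(K')\ge v_0$. This is \cite[Theorem 5.1]{LM}, applied along a finite chain of charts. That theorem covers sets in $\real^{d+1}$ whose $d$-dimensional Hausdorff content is bounded below.
\end{enumerate}

Define $P_t\colon L^2(\mu)\to L^2(M)$ by $P_t\phi=\int k_t(\cdot,y)\phi(y)\,d\mu(y)$. Its adjoint sends $f$ to the restriction of $e^{t\Delta}f$ to the support of $\mu$.

\begin{lemma}\label{L:reduction}
Let $\mu$ have compact support.
\begin{enumerate}
\item For $R\ge1$, we have $e^{-CR}\sigma_{k+2}(\one_{B_R}P_t)\le\sigma_k\le C\sigma_k(P_{t/2})$.
\item For $0<t'<t$, we have $N_t(2tL/t'+C)\ge N_{t'}(L)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_t\phi=\nabla P_t\phi=\int\phi(y)v_y\,d\mu(y)$. Then $\Sigma_\mu=T_t\Pi_0T_t^*$, where $\Pi_0$ projects onto the functions of $\mu$-mean zero. Hence $\sigma_{k+1}(T_t)\le\sigma_k\le\sigma_k(T_t)$. The upper bound in (i) follows from $T_t=\nabla e^{t\Delta/2}P_{t/2}$. The lower bound follows from (F2), applied to those $\phi$ with $\int_{B_R}P_t\phi=0$, and the min-max principle.

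By the spectral theorem, $s\mapsto\|T_s\phi\|$ is log-convex. Therefore $\|T_{t'}\phi\|\le C\|T_t\phi\|^{t'/2t}$ for unit vectors $\phi$, which gives (ii).
\end{proof}

We also need uniform forms of the semiclassical Weyl law. They are of a standard type (cf.\,\cite{BDY}) and are proved in Appendix \ref{A:semiclassical}. Put $F(\lambda)=(2\pi)^{-d}\int_{\real^d}(\lambda-|\xi|^2)_+\,d\xi$.

\begin{lemma}\label{L:semiclassical}
Let $H=-h^2\Delta+W$, where $W\ge0$ is continuous and proper, and let $h\to0$.
\begin{enumerate}
\item With $W_*(x)=\inf_{B(x,2)}W$, we have, uniformly in $W$ and $\lambda\le2$,
\[
h^d\Tr(\lambda-H)_+\le\int_MF(\lambda-W_*)\,dvol+o(1)\,vol\{W_*\le3\}.
\]
\item For $R\ge1/2$, there is a subspace of $C_c^\infty(B_R)$ of dimension at least $c_dh^{-d}V(R/2)$ on which $\|h\nabla w\|^2\le\|w\|^2/2$. Here $c_d>0$ depends only on $d$.
\item Suppose that $0<\theta<\infty$, that $R\to\infty$, and that
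\[
W\ge(1-o(1))\frac{r^2}{R^2}-o(1),\qquad\int_{B_{2R}}\Big|W-\frac{r^2}{R^2}\Big|\,dvol=o(R^d).
\]
Then $H$ has $(\theta/d!+o(1))(R/2h)^d$ eigenvalues in $[0,1]$.
\end{enumerate}
\end{lemma}

The constant in (iii) comes from the Euclidean integral
\begin{equation}\label{E:phase}
\int_{\real^d}F(\lambda-|x|^2/R^2)\,dx=\Big(\frac R2\Big)^d\frac{\lambda^{d+1}}{(d+1)!},\qquad\lambda\ge0.
\end{equation}

\section{Weighted Heat Flow and Upper Bounds}\label{S:upper}

Let $n$ be a large real number, let $0<s_1<s_0$, and put $\tau_1=\log(s_0/s_1)$. For $0\le\tau\le\tau_1$, set
\begin{equation}\label{E:scales}
s=s_0e^{-\tau},\qquad h=\sqrt{2s/n},\qquad R=\sqrt{8ns}=2nh.
\end{equation}
Given a function $\rho\ge0$ that resembles $r^2/2$, we observe the heat flow through a shrinking Gaussian window:
\begin{equation}
U(\tau)\coloneqq e^{-\rho/4s}\,e^{(s_0-s)\Delta}\,e^{\rho/4s_0}.
\end{equation}
Since $\partial_\tau=-s\partial_s$, the function $w(\tau)=U(\tau)w(0)$ satisfies
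\begin{equation}\label{E:flow}
\partial_\tau w=-\frac n2Hw+Aw,
\end{equation}
where
\begin{equation}
H=-h^2\Delta+W,\qquad W=\frac{4\rho-|\nabla\rho|^2}{R^2},\qquad A=\frac12\nabla\rho\cdot\nabla+\frac14\Delta\rho.
\end{equation}
The operator $A$ is skew-symmetric. Hence any two solutions satisfy
\begin{equation}\label{E:energy}
\partial_\tau\inner{w}{w'}=-n\inner{Hw}{w'}.
\end{equation}
Read as an identity of quadratic forms, \eqref{E:energy} involves only first derivatives of $\rho$. It thus holds for $\rho=r^2/2$, which is our choice in this section. Then $W=r^2/R^2$.

\begin{example}
In $\real^d$, the eigenvalues of $H$ are $(j+d/2)/n$, $j\ge0$, and about $n^d/d!$ of them lie in $[0,1]$. The flow carries eigenspaces to eigenspaces, because $A$ generates dilations. As $R$ shrinks from $\sqrt n$ to $1$, the time $\tau$ increases by $\log n$, so the squared norms of these $n^d/d!$ modes decrease by at most a factor $e^{-n\log n}$. This is the count that we shall reproduce on $M$.
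\end{example}

\begin{proposition}\label{P:upper}
Let $\mu$ have compact support and $s_0\le t/2$. Let $L^2(M)=\bigoplus_i\mathcal H_i$ be a finite orthogonal decomposition that reduces $\Delta$ and multiplication by functions of $r$. For each $i$, let $\lambda_i$ be a continuous function on $[0,\tau_1]$ with mean value $1$. There is a constant $C_0=C_0(M,o,\mu,t)$ such that
\[
I(n\tau_1-C_0/s_1)\le n\sum_i\int_0^{\tau_1}\Tr_{\mathcal H_i}(\lambda_i-H)_+\,d\tau.
\]
\end{proposition}

\begin{proof}
Let $Q=e^{-r^2/8s_1}e^{(s_0-s_1)\Delta}$, so that $P_{t/2}^*=(P_{s_1}^*e^{r^2/8s_1})\,Q\,e^{(t/2-s_0)\Delta}$. By (F1),
\[
\int_Mk_{s_1}(x,y)^2e^{r(x)^2/4s_1}\,dvol(x)\le e^{C/s_1}
\]
for $y$ in the support of $\mu$. Lemma \ref{L:reduction} then gives $\sigma_k^2\le e^{C_0/s_1}\sigma_k(Q)^2$.

Let $f_1,\dots,f_k\in\mathcal H_i$ be orthonormal, and let $D(\tau)$ be the Gram determinant of the functions $e^{-r^2/8s}e^{(s_0-s)\Delta}f_j$. Then $D>0$ and $D(0)\le1$. By \eqref{E:energy}, $(\log D)'$ is $-n$ times the trace of $H$ on the span of these functions. This trace is at least $k\lambda_i-\Tr_{\mathcal H_i}(\lambda_i-H)_+$. Integrating, and taking the $f_j$ to be singular vectors, we obtain
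\[
\sum_{j\le k}\log\big(e^{n\tau_1}\sigma_j(Q|_{\mathcal H_i})^2\big)\le n\int_0^{\tau_1}\Tr_{\mathcal H_i}(\lambda_i-H)_+\,d\tau.
\]
It remains to maximize over $k$ and sum over $i$.
\end{proof}

\begin{theorem}\label{T:upper}
Let $\mu$ have compact support. For all large $L$,
\begin{equation}\label{E:order}
N(L)\le C\min\big\{L^d,\ L^{d/2}V(C\sqrt L)\big\}.
\end{equation}
If $\bar\theta=\limsup_{R\to\infty}\Theta(R)$, then
\begin{equation}\label{E:sharpupper}
\limsup_{L\to\infty}\frac{(\log L)^d}{L^{d+1}}I(L)\le\frac{\bar\theta}{(d+1)!}.
\end{equation}
\end{theorem}

\begin{proof}
We apply Proposition \ref{P:upper} with a single summand and $\lambda\equiv1$.

For \eqref{E:order}, take $n=4L$, $\tau_1=1$, and either $s_1=2C_0/n$ or $s_0=t/2$. In both cases $n-C_0/s_1\ge2L$. By Lemma \ref{L:semiclassical}(i),
\[
L\,N(L)\le I(2L)\le Cn\sup_\tau h^{-d}V(2R+2).
\]
With the first choice, $h\asymp1/L$ and $R\asymp1$. With the second, $h\asymp L^{-1/2}$ and $R\asymp\sqrt L$.

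For \eqref{E:sharpupper}, assume $\bar\theta<\infty$, fix $\varepsilon>0$, and take
\begin{equation}\label{E:choice}
n=(1+\varepsilon)L/\log L,\qquad s_0=t/2,\qquad s_1=(\log n)/n.
\end{equation}
Then $n\tau_1\sim(1+\varepsilon)L$ and $C_0/s_1=o(L)$. Also $h\to0$ and $R\to\infty$, uniformly in $\tau$. The function $F(1-W_*)$ is a non-increasing function of $r$, so Lemma \ref{L:semiclassical}(i) and \eqref{E:phase} give $\Tr(1-H)_+\le(\bar\theta+o(1))n^d/(d+1)!$. Letting $\varepsilon\to0$ proves the claim.
\end{proof}

\section{A Counting Inequality}\label{S:counting}

For the lower bounds we need a smooth $\rho$, and we must measure how far it is from the function $r^2/2$ on a cone.

\begin{definition}\label{D:conical}
A {\em weight} is a locally Lipschitz function $\rho_0$ whose distributional Hessian is a locally finite measure and which satisfies $r^2/4\le\rho_0\le C\jr^2$ and $|\nabla\rho_0|^2\le\frac52\rho_0$. We write
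\[
E_0=\nabla^2\rho_0-g,\qquad J_0=2\rho_0-|\nabla\rho_0|^2,\qquad\nu=|E_0|+\jr^{-2}|J_0|\,vol.
\]
The manifold $M$ is {\em conical at infinity} if $\theta$ exists, $0<\theta<\infty$, and there is a weight such that
\begin{equation}\label{E:conical}
\lim_{r\to\infty}\frac{2\rho_0}{r^2}=1,\qquad\limsup_{r\to\infty}\frac{|\nabla\rho_0|}{r}\le1,\qquad\int_M\jr^{-d}\,d\nu<\infty.
\end{equation}
\end{definition}

If $\theta<\infty$ and \eqref{E:conical} holds, the inequalities required of a weight can always be arranged by adding a constant to $\rho_0$.

\begin{example}
Suppose that, outside a compact set, $g$ differs from a cone metric $d\varrho^2+\varrho^2g_Y$ over a closed manifold $Y$ by a tensor of size $O(\varrho^{-\epsilon})$ with covariant derivative $O(\varrho^{-1-\epsilon})$, for some $\epsilon>0$. Then $\varrho^2/2$, extended smoothly, satisfies \eqref{E:conical}. The compact part and the curvature of $Y$ are arbitrary.
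\end{example}

The next lemma is proved in Appendix \ref{A:smoothing}.

\begin{lemma}\label{L:smoothing}
Let $\rho_0$ be a weight. For each small $\delta>0$ there is a smooth function $\rho\ge0$ with the following properties, where $E=\nabla^2\rho-g$, $J=2\rho-|\nabla\rho|^2$, $m(x)=\delta^{-d}\nu(B(x,2\delta))$, and the constants do not depend on $\delta$.
\begin{enumerate}
\item $|\rho-\rho_0|\le C\delta\jr$, $\rho\ge r^2/8-1$, and $|\nabla^j\rho|\le C_j\delta^{1-j}\jr$ for $j\ge1$.
\item $|\nabla\rho|^2\le3\rho$ and $|\nabla\rho(x)|\le(1+C\delta^2)\|\nabla\rho_0\|_{L^\infty(B(x,\delta))}$.
\item $|\nabla^jE|\le C\delta^{-j}(m+\delta^2\jr)$ for $j\le2$, and $|J|\le C\jr^2(m+\delta)$.
\item If $J_0=0$ and $0\le\pm E_0\le C\jr g$, then $\pm E\ge-C\delta^2\jr g$ and $|J|\le C\delta\jr^2$.
\end{enumerate}
\end{lemma}

In this section and the next, $\rho$ is this smooth function, with $\delta=\delta(n)\to0$. We fix $a\ge2$ and choose
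\begin{equation}
s_1=a^2/8n,\qquad s_0=t+s_1.
\end{equation}
Then $R$ decreases from $R_0=\sqrt{8ns_0}$ to $a$, and $\tau_1=\log n+O(1)$. We write $q=1+r/R$. By Lemma \ref{L:smoothing},
\begin{equation}\label{E:confine}
0\le W\le4\rho/R^2,\qquad1+W\ge q^2/16.
\end{equation}

Let $\mathcal S$ be the space of smooth functions all of whose covariant derivatives remain in $L^2$ after multiplication by any power of $\jr$. It is invariant under $H$ and $A$. It contains the eigenfunctions of $H$ and, by (F1), the solutions of \eqref{E:flow} and of its adjoint with data in $C_c^\infty(M)$. The computations below take place in $\mathcal S$. The operators $H(\tau)$ form an analytic family with compact resolvent, so compactly supported smooth functions of $H$ have finite rank and depend smoothly on $\tau$. For a family of operators $B(\tau)$, we write
\[
\dot B\coloneqq\partial_\tau B+[B,A].
\]

\begin{lemma}\label{L:commutator}
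For $z\in\mathcal S$,
\begin{equation}\label{E:Hdot}
\inner{\dot Hz}{z}=\int_M\Big(h^2E(\nabla z,\nabla z)+\frac{E(\nabla\rho,\nabla\rho)+2J}{R^2}\,z^2-\frac{h^2}4(\Delta\tr E)\,z^2\Big)dvol.
\end{equation}
Moreover, for each $j\ge0$ and all small $h$,
\begin{equation}\label{E:agmon}
\|q^jh\nabla z\|+\|q^{j+1}z\|\le C_j\|q^{j-1}(1+H)z\|.
\end{equation}
\end{lemma}

\begin{proof}
We have $\partial_\tau H=h^2\Delta+W$ and $[W,A]=-\frac12\nabla\rho\cdot\nabla W$. Integration by parts gives
\[
\inner{[-\Delta,A]z}{z}=2\inner{\nabla z}{\nabla Az}=\int_M\Big(\nabla^2\rho(\nabla z,\nabla z)-\frac14(\Delta^2\rho)z^2\Big)dvol.
\]
Also $R^2(W-\frac12\nabla\rho\cdot\nabla W)=2J+E(\nabla\rho,\nabla\rho)$. These identities prove \eqref{E:Hdot}. For \eqref{E:agmon}, use
\[
\inner{(1+H)z}{q^{2j}z}=\|h\nabla(q^jz)\|^2+\int_M(1+W)q^{2j}z^2\,dvol-h^2\|z\nabla q^j\|^2,
\]
together with \eqref{E:confine}, the bound $|\nabla q|\le1$ and the Cauchy--Schwarz inequality.
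\end{proof}

Fix $\lambda\in(1,2]$ and a function $\varphi\in C_c^\infty(\real)$ that is non-increasing on $[0,\infty)$, equals $1$ on $[0,1]$ and vanishes on $[\lambda,\infty)$. The operator $G\coloneqq\varphi(H)^2$ is a smooth projection onto the low modes. In the next statement, $\gamma$ is a smooth projection onto the solutions whose squared norms have decayed no faster than $e^{-\lambda n\tau}$. Thus $\Tr(G\gamma)$ counts the solutions that have both properties.

\begin{proposition}[Counting inequality]\label{P:counting}
Let $P$ be the orthogonal projection onto a finite-dimensional subspace of $C_c^\infty(M)$, let $\varepsilon>0$, and set
\[
X(\tau)=\varepsilon^{-1}e^{\lambda n\tau}(U(\tau)P)(U(\tau)P)^*,\qquad\gamma=X(1+X)^{-1}.
\]
Then
\[
\frac{d}{d\tau}\Tr(G\gamma)\ge\Tr(\dot G\gamma)\ge-\|\dot G\|_1.
\]
\end{proposition}

\begin{proof}
Put $H_\lambda=H-\lambda$. By \eqref{E:flow}, $\partial_\tau X=-\frac n2(H_\lambda X+XH_\lambda)+[A,X]$. Since $\partial_\tau\gamma=(1-\gamma)(\partial_\tau X)(1-\gamma)$, we get
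\[
\partial_\tau\gamma=-\frac n2\big((1-\gamma)H_\lambda\gamma+\gamma H_\lambda(1-\gamma)\big)+[A,\gamma].
\]
The operators $G$ and $H_\lambda$ commute. Therefore
\[
\frac{d}{d\tau}\Tr(G\gamma)=\Tr(\dot G\gamma)-n\Tr\big(GH_\lambda(\gamma-\gamma^2)\big)-n\big(\Tr(GH_\lambda\gamma^2)-\Tr(G\gamma H_\lambda\gamma)\big).
\]
We have $GH_\lambda\le0$ and $\gamma-\gamma^2\ge0$, so $\Tr(GH_\lambda(\gamma-\gamma^2))\le0$. Now take an orthonormal eigenbasis of $H$, and let $H_i$ and $G_i$ be the corresponding eigenvalues of $H$ and $G$. Then
\[
\Tr(GH_\lambda\gamma^2)-\Tr(G\gamma H_\lambda\gamma)=\frac12\sum_{i,j}|\gamma_{ij}|^2(G_i-G_j)(H_i-H_j)\le0,
\]
because $G$ is a non-increasing function of $H$. This proves the first inequality. The second follows from $0\le\gamma\le1$.
\end{proof}

Both terms that carry the large factor $n$ have the favorable sign. What is left can be estimated by an integral.

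\begin{lemma}\label{L:trace}
Suppose that $V(R)\le CR^d$ for all $R$, and take $\delta=n^{-1/3}$. As $n\to\infty$,
\[
\int_0^{\tau_1}\|\dot G\|_1\,d\tau\le C_\varphi\,n^d\Big(\int_M(a+r)^{-d}\,d\nu+o(1)\Big),
\]
where $C_\varphi$ does not depend on $a$.
\end{lemma}

\begin{proof}
Let $B=\varphi(H)$, so that $\dot G=\dot BB+B\dot B$ and $\|\dot G\|_1\le2\|\dot BB\|_1$. In an eigenbasis of $H$, the entries of $\dot B$ are those of $\dot H$ multiplied by divided differences of $\varphi$. Writing $\varphi(x)=\int\hat\varphi(\xi)e^{i\xi x}d\xi$, we obtain
\[
\dot BB=\int_\real i\xi\hat\varphi(\xi)\int_0^1e^{i\vartheta\xi H}\,\dot HB\,e^{i(1-\vartheta)\xi H}\,d\vartheta\,d\xi.
\]
Hence $\|\dot G\|_1\le C_\varphi\|\dot HB\|_1$. For large $n$ we have $h\le\delta$. By \eqref{E:Hdot}, Lemma \ref{L:smoothing} and the inequality $\jr\le Rq$,
\begin{equation}\label{E:coefficients}
\dot H=\sum_{j=0}^2c_j\cdot(h\nabla)^j,\qquad|c_j|\le Cq^3(m+\delta+\delta^2R).
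\end{equation}

We claim that, for all $x\in M$ and $j\le2$,
\begin{equation}\label{E:localtrace}
\|\one_{B(x,h)}(h\nabla)^jB\|_1\le Cq(x)^{-d-4}.
\end{equation}
The space $\Ran\one_{[0,2]}(H)$ is invariant under $H$. By \eqref{E:agmon} and induction, its elements satisfy $\|q^lH^iz\|\le C_{i,l}\|z\|$ for any fixed $i$ and $l$. By Lemma \ref{L:smoothing}(i), $|(h\nabla)^iW|\le C_iq^2$. Rescale $B(x,2h)$ to unit size, preserving $L^2$ norms, and iterate the interior elliptic estimate for $-h^2\Delta z=Hz-Wz$. This bounds the rescaled Sobolev norm of $z$ of order $d+3$ on $B(x,h)$ by $Cq(x)^{-d-4}\|z\|$. On the unit ball, the embedding of the Sobolev space of order $d+1$ into $L^2$ is of trace class, and \eqref{E:localtrace} follows.

Cover $M$ by balls of radius $h$ with bounded overlap. From \eqref{E:coefficients}, \eqref{E:localtrace} and $h=R/2n$,
\[
\|\dot G\|_1\le C_\varphi\,n^d\Big(R^{-d}\int_Mq^{-d-1}\,d\nu+\delta+\delta^2R\Big).
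\]
Finally, $d\tau=-2\,dR/R$, and
\[
\int_a^\infty R^{-d-1}q^{-d-1}\,dR=\int_a^\infty(R+r)^{-d-1}\,dR=\frac1d(a+r)^{-d}.
\]
The other two terms contribute $O(\delta\log n+\delta^2\sqrt n)=o(1)$.
\end{proof}

\section{Lower Bounds}\label{S:lower}

We write $U=U(\tau_1)=e^{-\rho/4s_1}e^{t\Delta}e^{\rho/4s_0}$. The first lemma shows that a solution which reaches a fixed ball also reaches the measure $\mu$. The cost is a factor $e^{-Cn}$, which is negligible next to $e^{-n\log n}$.

\begin{lemma}\label{L:local}
Let $\mu$ be admissible, and fix $\Lambda\ge1$ and $0<\kappa<\kappa'$. Suppose that, for all large $n$, there is a $D_n$-dimensional space of functions $w\in L^2(B_{\Lambda R_0})$ satisfying
\[
\|Uw\|^2\ge e^{-\kappa n\log n}\|w\|^2,\qquad\|Uw\|_{L^2(B_{\Lambda a})}\ge\Lambda^{-1}\|Uw\|.
\]
Then $N(\kappa'n\log n)\ge D_n-2$ for all large $n$.
\end{lemma}

\begin{proof}
Normalize $w$ so that $\|Uw\|=1$, and put $f=e^{\rho/4s_0}w$ and $u=e^{t\Delta}f=e^{\rho/4s_1}Uw$. Choose $a'\ge\Lambda a$ so that $B_{a'}$ contains the support of $\mu$. Since $0\le\rho\le C\jr^2$,
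\begin{equation}\label{E:doubling}
\|u\|_{L^2(B_{a'})}\ge\Lambda^{-1},\qquad\|u\|_{L^2(B_{a'+4})}\le e^{Cn},\qquad\|f\|^2\le e^{\kappa n\log n+Cn}.
\end{equation}

Consider the entire $L^2$-valued function $\Psi(z)=\one_{B_{a'+3}}\cos(z\sqrt{-\Delta})u$. By the spectral theorem, $\|\Psi(z)\|\le e^{|z|^2/4t}\|f\|$. By finite propagation speed and \eqref{E:doubling}, $\|\Psi(z)\|\le e^{Cn}$ for $z\in[-1,1]$. Let $\ell(z)=\log|z+\sqrt{z^2-1}|$ be the Green function of $\mathbb C\setminus[-1,1]$. On the ellipse $\ell=\frac12\log n$ we have $|z|\le\sqrt n$, and so $\log\|\Psi\|\le Cn\log n$. Since $\log\|\Psi\|$ is subharmonic, the maximum principle gives
\[
\log\|\Psi(z)\|\le Cn(1+\ell(z))
\]
inside the ellipse. In particular, $\|\Psi(z)\|\le e^{Cn}$ for $|z|\le3$.

The function $\Phi(\cdot,\eta)=\int_0^\eta\cosh(\eta'\sqrt{-\Delta})u\,d\eta'$ is harmonic on $M\times\real$, and $|\nabla\Phi|=|u|$ on $M\times\{0\}$. The last bound and interior estimates give $|\nabla\Phi|\le e^{Cn}$ on $\Omega=B_{a'+2}\times(-2,2)$. Because $\mu$ is admissible, $\mu\ge c\,vol$ on some set $K_0\subseteq B_{a'}$ of positive volume. By Chebyshev's inequality, $|u|\le C\|u\|_{L^2(\mu)}$ on a subset $K'\subseteq K_0$ with $vol(K')\ge vol(K_0)/2$. Now (F3) and \eqref{E:doubling} yield $\Lambda^{-1}\le e^{Cn}\|u\|_{L^2(\mu)}^\alpha$. Thus $\|u\|_{L^2(\mu)}\ge e^{-Cn}$.

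We have shown that $\|P_t^*f\|_{L^2(\mu)}^2\ge e^{-\kappa n\log n-Cn}\|f\|^2$ on a $D_n$-dimensional subspace of $L^2(B_{\Lambda R_0})$. Since $R_0=O(\sqrt n)$, the claim follows from Lemma \ref{L:reduction}(i).
\end{proof}

\begin{proposition}\label{P:lower}
If $M$ is conical at infinity and $\mu$ is admissible, then
\[
\liminf_{L\to\infty}\Big(\frac{\log L}{L}\Big)^dN(L)\ge\frac{\theta}{d!}.
\]
\end{proposition}

\begin{proof}
Fix $0<\varepsilon<1/10$, and take $\lambda=1+\varepsilon$ and $\delta=n^{-1/3}$. Let $\Pi=\one_{[0,1]}(H(0))$ and let $D$ be its rank.

We first check that Lemma \ref{L:semiclassical}(iii) applies to $H(0)$. The lower bound on $W$ follows from \eqref{E:conical} and Lemma \ref{L:smoothing}(i),(ii). The integral bound follows from $W=(2\rho+J)/R_0^2$ and Lemma \ref{L:smoothing}(iii), since \eqref{E:conical} implies $\nu(B_R)=o(R^d)$. Hence $D\sim\theta n^d/d!$. By Lemma \ref{L:trace} and dominated convergence, we can fix $a$ so large that
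\[
\int_0^{\tau_1}\|\dot G\|_1\,d\tau\le\varepsilon D
\]
for all large $n$.

By \eqref{E:agmon}, there is $\Lambda\ge2$ such that, at every time $\tau$,
\begin{equation}\label{E:tail}
\|\one_{\{r\ge\Lambda R/2\}}\one_{[0,2]}(H)\|\le\varepsilon.
\end{equation}
Choose $\chi\in C_c^\infty(B_{\Lambda R_0})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{\Lambda R_0/2}$. Let $P$ project onto $\mathcal V=\chi\Ran\Pi$. By \eqref{E:tail}, $\dim\mathcal V=D$ and $\Tr(\Pi P)\ge(1-\varepsilon^2)D$. At $\tau=0$ we have $\gamma=P/(1+\varepsilon)$ and $G\ge\Pi$, so $\Tr(G\gamma)\ge(1-\varepsilon)D$. Proposition \ref{P:counting} now gives
\[
\Tr(G\gamma)\ge(1-2\varepsilon)D\qquad\text{at }\tau=\tau_1.
\]

Let $P'$ project onto the $D$-dimensional space $U\mathcal V$. Since $0\le\gamma\le P'$ and $0\le G\le1$, the positive operators $P'-\gamma$ and $P'(1-G)P'$ have trace at most $2\varepsilon D$. Each of them has at most $4\varepsilon D$ eigenvalues greater than $1/2$. Let $v=Uw$, with $w\in\mathcal V$, be orthogonal to all the corresponding eigenvectors. Such $w$ form a space of dimension at least $(1-8\varepsilon)D$.

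The vector $v$ lies in the spectral subspace where $X\ge1$, so $\|v\|^2\ge\varepsilon e^{-\lambda n\tau_1}\|w\|^2$. It also satisfies $\inner{Gv}{v}\ge\|v\|^2/2$. By \eqref{E:tail},
\[
\|v\|/\sqrt2\le\|\varphi(H)v\|\le\|v\|_{L^2(B_{\Lambda a})}+\varepsilon\|v\|.
\]
Lemma \ref{L:local} therefore applies with $\kappa=1+2\varepsilon$, and gives $N((1+3\varepsilon)n\log n)\ge(1-8\varepsilon)D-2$. Letting $\varepsilon\to0$ finishes the proof.
\end{proof}

Lemma \ref{L:trace} is not enough when $\theta=\infty$, or when we want the order of $N(L)$ for $\theta=0$. If the distance function has no cut locus, we can follow single solutions instead. Recall that $o$ is a {\em pole} if $\exp_o$ is a diffeomorphism.

\begin{proposition}\label{P:pole}
Let $\mu$ be admissible.
\begin{enumerate}
\item If $M$ has non-negative sectional curvature and $o$ is a pole, then, for all large $L$,
\[
N(L)\ge c\,(L/\log L)^{d/2}\,V\big(\sqrt{L/\log L}\big).
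\]
\item If $M$ is a Cartan--Hadamard manifold with $\theta=\infty$, then $(\log L/L)^dN(L)\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{L:reduction}(ii), and by volume doubling in case (i), it suffices to treat all sufficiently small $t$. Take $\rho_0=r^2/2$, so that $J_0=0$, and take $\delta=(t/n)^{1/4}$. In case (ii), Hessian comparison gives $0\le E_0\le C\jr g$. In case (i) it gives $E_0\le0$. There we also have $E_0\ge-g$, because the Riccati equation would make a negative eigenvalue of $\nabla^2r$ blow up at a finite distance.

Let $Z=(1+H)^{-1}$, so that $\dot Z=-Z\dot HZ$. Combine \eqref{E:Hdot}, Lemma \ref{L:smoothing}(iii),(iv), and \eqref{E:agmon} with $j=1$. This gives $\dot Z\ge-\epsilon(\tau)$ in case (i) and $\dot Z\le\epsilon(\tau)$ in case (ii), where
\[
\epsilon(\tau)=C\big(\delta^2R+h^2\delta^{-2}R+\delta\big)\le C\big(\sqrt{st}+s^{3/2}t^{-1/2}+\delta\big).
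\]
The constants do not depend on $t$ or $a$. Hence $\int_0^{\tau_1}\epsilon\,d\tau\le Ct+o(1)$, which is less than $1/100$ for small $t$ and large $n$.

In case (i), let $v$ solve \eqref{E:flow}, and let a prime denote $\partial_\tau$. In case (ii), let $v=e^{\rho/4s}e^{(s-s_1)\Delta}e^{-\rho/4s_1}v_0$, which runs from $\tau=\tau_1$ to $\tau=0$, and let a prime denote $-\partial_\tau$. Then $v'=-\frac n2Hv-Av$. In both cases, for data $v_0\in C_c^\infty(M)$,
\[
(\|v\|^2)'=-n\inner{Hv}{v},\qquad\inner{Zv}{v}'\ge-\epsilon\|v\|^2-n\inner{ZHv}{v}.
\]
Put $\beta=\inner{Zv}{v}/\|v\|^2$. As $Z$ is a decreasing function of $H$, we have $\inner{ZHv}{v}\le\beta\inner{Hv}{v}$. Also $ZH\le1$. It follows that
\[
\beta'\ge-\epsilon,\qquad(\log\inner{Zv}{v})'\ge-(n+\epsilon)/\beta.
\]
If $\beta\ge1/50$ initially, then $\beta\ge1/100$ throughout. By \eqref{E:confine}, $Z\le(1+W)^{-1}\le\one_{B_{60R}}+1/200$. So the final value $v_1$, with the final radius $R$, satisfies
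\begin{equation}\label{E:single}
\|v_1\|_{L^2(B_{60R})}^2\ge\tfrac12\inner{Zv_1}{v_1}\ge\max\big\{\|v_1\|^2/200,\ e^{-101n\log n}\|v_0\|^2\big\}.
\end{equation}
Note also that $W\le1/2$ on $B_{R/3}$ for small $\delta$. By Lemma \ref{L:semiclassical}(ii), at each time $\inner{Hz}{z}\le\|z\|^2$ on a subspace of $C_c^\infty(B_{R/3})$ of dimension at least $c_dh^{-d}V(R/6)$.

(i) Use this subspace at $\tau=0$. On it, $\beta\ge1/2$ by Jensen's inequality. By \eqref{E:single}, Lemma \ref{L:local} applies with $\Lambda=60$, $\kappa=101$ and $D_n\ge cn^{d/2}V(R_0/6)$. Volume doubling gives the claim.

(ii) Let $Y=U\one_{B_{60R_0}}$, so that $Y^*v_0=\one_{B_{60R_0}}v_1$. Either $\beta<1/50$ initially or \eqref{E:single} holds. By density,
\[
Z(\tau_1)\le\tfrac1{50}+e^{101n\log n}YY^*.
\]
Let $P$ be the spectral projection on which $e^{101n\log n}YY^*\ge1/100$, and let $\Pi=\one_{[0,1]}(H(\tau_1))$. Since $\Pi\le2Z(\tau_1)$, we have $(1-P)\Pi(1-P)\le6/100$, and hence $\|(1-P)\Pi\|\le1/4$.

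For $z\in\Ran\Pi$, we can write $Pz=Uw$, where $w\in L^2(B_{60R_0})$ depends linearly on $z$ and $\|w\|^2\le100e^{101n\log n}\|Pz\|^2$. By \eqref{E:confine}, the norm of $z$ outside $B_{60a}$ is at most $\|z\|/10$. Therefore $\|Pz\|_{L^2(B_{60a})}\ge\|z\|/2\ge\|Pz\|/2$. Lemma \ref{L:local} applies with $\kappa=102$ and
\[
D_n=\operatorname{rank}\Pi\ge c_d(2n/a)^dV(a/6)=c_d'\,\Theta(a/6)\,n^d.
\]
Since $\kappa$ and $c_d'$ do not depend on $a$, we may let $a\to\infty$.
\end{proof}

Combining Proposition \ref{P:pole}(i) with \eqref{E:order} and volume doubling, we obtain the following result.

\begin{theorem}\label{T:growth}
Let $M$ have bounded geometry, non-negative sectional curvature and a pole, and let $\mu$ be admissible. For all large $L$,
\[
c\,\frac{L^{d/2}V(\sqrt L)}{(\log L)^d}\le N(L)\le C\,L^{d/2}V(\sqrt L).
\]
In particular, if $V(R)=R^{\alpha+o(1)}$, then $\log(1/\sigma_k^2)=k^{2/(d+\alpha)+o(1)}$.
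\end{theorem}

\begin{example}
A paraboloid of revolution in $\real^3$ has $\alpha=3/2$. Every admissible measure on it satisfies $\log(1/\sigma_k^2)=k^{4/7+o(1)}$.
\end{example}

\section{The Weyl Law}\label{S:weyl}

It remains to relate curvature to Definition \ref{D:conical}. Suppose that $\Ric\ge0$ or that $M$ is a Cartan--Hadamard manifold. By the Laplacian comparison theorem, the distribution $\zeta\coloneqq d-\Delta(r^2/2)$ is a measure, non-negative in the first case and non-positive in the second. The ratio $\Theta$ is monotone, so $\theta$ exists. For a compactly supported Lipschitz function $\psi$,
\[
\int_M\psi(r)\,d\zeta=\int_M\big(d\cdot\psi(r)+r\psi'(r)\big)\,dvol.
\]
Taking $\psi=(\max(r,R)^{-d}-R_1^{-d})_+$ and letting $R_1\to\infty$, we find
\begin{equation}\label{E:drop}
\int_M\max(r,R)^{-d}\,d\zeta=d\cdot\omega_d\,(\Theta(R)-\theta).
\end{equation}

\begin{lemma}\label{L:sectional}
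If $M$ has non-negative sectional curvature or is a Cartan--Hadamard manifold, and $0<\theta<\infty$, then $M$ is conical at infinity.
\end{lemma}

\begin{proof}
Take $\rho_0=r^2/2$, so that $J_0=0$. By Hessian comparison, $E_0$ is semi-definite in the sense of distributions. It is therefore a measure with $|E_0|\le|\tr E_0|=|\zeta|$. Now apply \eqref{E:drop} with $R=1$.
\end{proof}

\begin{lemma}\label{L:ricci}
If $\Ric\ge0$, $\theta>0$, and $\Theta(R)-\theta=O((\log R)^{-p})$ for some $p>1$, then $M$ is conical at infinity.
\end{lemma}

\begin{proof}
By Lemma \ref{L:sectional}, we may assume $d\ge3$. Let $\Gamma$ be the minimal Green function of $-\Delta$. Since $\theta>0$, every ball has volume comparable to the Euclidean one. The estimates of \cite{LY,CY} give
\[
\Gamma\asymp d_g^{2-d},\qquad|\nabla_x\Gamma|\le Cd_g^{1-d},\qquad|\nabla_x\nabla_y\Gamma|\le Cd_g^{-d}.
\]
Set $c_0=d(d-2)\omega_d$ and define $b$ by $b^{2-d}=c_0\theta\,\Gamma(\cdot,o)$. Then $b\asymp r$ and $|\nabla b|\le C$. We shall verify \eqref{E:conical} for $\rho_0=b^2/2$, smoothed near $o$.

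Let $\varsigma=(d-2)r^{-d}\zeta$, so that $-\Delta r^{2-d}=c_0\delta_o-\varsigma$. By \eqref{E:drop}, $\varsigma$ has total mass $c_0(1-\theta)$, and its mass outside $B_R$ is $O((\log R)^{-p})$. We claim that
\begin{equation}\label{E:green}
r^{2-d}-b^{2-d}=\int_M\big(\Gamma(\cdot,o)-\Gamma(\cdot,y)\big)\,d\varsigma(y).
\end{equation}
Indeed, the two sides have the same Laplacian, and the means of their absolute values over $B_R$ tend to zero. They agree by the mean value inequality for non-negative subharmonic functions \cite{LS}.

Let $\mathcal A_R$ be an annulus about $o$ whose radii are fixed multiples of $R$. Split the integral in \eqref{E:green} at $r(y)=\sqrt R$. The mean over $\mathcal A_R$ of its absolute value, plus $R$ times that of its gradient, is at most $CR^{2-d}(R^{-1/2}+(\log R)^{-p})$. Consequently,
\begin{equation}\label{E:bclose}
R^{-d}\int_{\mathcal A_R}\Big(|b/r-1|+\big||\nabla b|^2-1\big|\Big)\,dvol\le C(\log R)^{-p}.
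\end{equation}
As $b-r$ is Lipschitz, this implies $b/r\to1$.

Let $E^\circ$ be the trace-free part of $\nabla^2(b^2/2)$. Away from $o$, Colding's identities \cite[(2.2) and (2.42)]{Colding} and $\Ric\ge0$ give
\begin{equation}\label{E:colding}
\Delta b^2=2d|\nabla b|^2,\qquad\Delta\big((|\nabla b|^2-1)b^{2-d}\big)\ge2|E^\circ|^2b^{-d}.
\end{equation}
The mean value inequality and \eqref{E:bclose} now show that $\limsup_{r\to\infty}|\nabla b|\le1$. We have $\tr E_0=d(|\nabla b|^2-1)$ and $J_0=b^2(1-|\nabla b|^2)$. Summing \eqref{E:bclose} over dyadic annuli, we see that these terms make a finite contribution to $\int\jr^{-d}d\nu$.

To treat $E^\circ$, choose a cutoff $\chi$ that equals $1$ on $[R,R^2]$ and is supported in $[R/2,2R^2]$. By the first identity in \eqref{E:colding}, we can arrange that $|\Delta\chi(b)|\le Cb^{-2}$. Integrate the inequality in \eqref{E:colding} against $\chi(b)$, and use \eqref{E:bclose} on the two annuli where $\chi(b)$ varies. This gives $\int_{R\le b\le R^2}|E^\circ|^2b^{-d}\,dvol\le C(\log R)^{-p}$. By the Cauchy--Schwarz inequality,
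\[
\int_{R\le b\le R^2}|E^\circ|\,b^{-d}\,dvol\le C(\log R)^{(1-p)/2}.
\]
Since $p>1$, these bounds are summable over $R=\exp(2^j)$, $j\ge1$.
\end{proof}

\begin{theorem}[Weyl law]\label{T:weyl}
Let $M$ be a connected, complete, non-compact Riemannian manifold of bounded geometry and dimension $d\ge2$. Assume that one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $M$ has non-negative sectional curvature;
\item $M$ is a Cartan--Hadamard manifold;
\item $\Ric\ge0$, and either $\theta=0$ or $\Theta(R)-\theta=O((\log R)^{-p})$ for some $p>1$;
\item $M$ is conical at infinity.
\end{enumerate}
Then, for every $t>0$ and every admissible $\mu$, the following limits hold in $[0,\infty]$:
\[
\lim_{L\to\infty}\Big(\frac{\log L}{L}\Big)^dN(L)=\frac{\theta}{d!},\qquad
\lim_{k\to\infty}\frac{\log(1/\sigma_k^2)}{k^{1/d}\log k}=\frac1d\Big(\frac{d!}{\theta}\Big)^{1/d}.
\]
\end{theorem}

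\begin{proof}
The second limit follows from the first by inverting the counting function. If $\theta=0$, the first limit follows from \eqref{E:sharpupper} and $L\,N(L)\le I(2L)$. The value $\theta=\infty$ occurs only in case (b), and is covered by Proposition \ref{P:pole}(ii).

Suppose that $0<\theta<\infty$. By Lemmas \ref{L:sectional} and \ref{L:ricci}, $M$ is conical at infinity. Proposition \ref{P:lower} gives the lower bound for $N$. Integrating it and using \eqref{E:sharpupper}, we get
\[
I(L)\sim\frac{\theta}{(d+1)!}\,\frac{L^{d+1}}{(\log L)^d}.
\]
Since $N$ is non-decreasing, $\varepsilon L\,N(L)\le I((1+\varepsilon)L)-I(L)$. Letting $L\to\infty$ and then $\varepsilon\to0$ gives the matching upper bound.
\end{proof}

\begin{corollary}
Suppose that $M$ has bounded geometry and either satisfies $\Ric\ge0$ or is a Cartan--Hadamard manifold. If $N(L)\sim(L/\log L)^d/d!$ for one admissible measure at one scale, then $M$ is isometric to $\real^d$.
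\end{corollary}

\begin{proof}
If $\Ric\ge0$, then $\theta\le1$, while \eqref{E:sharpupper} forces $\theta\ge1$. In the Cartan--Hadamard case, Theorem \ref{T:weyl} gives $\theta=1$. In either case $\Theta\equiv1$, and the equality case of volume comparison applies.
\end{proof}

\begin{remark}
The eigenvalues of the heat kernel $k_{2t}$ on $L^2(\mu)$ are the numbers $\sigma_k(P_t)^2$. The upper bounds above were proved for these numbers, and the lower bounds pass to them by Lemma \ref{L:reduction}(i). Theorem \ref{T:weyl} therefore also holds for ordinary kernel PCA with the heat kernel.
\end{remark}

\section{Failure at the Critical Rate}\label{S:example}

Under a Ricci bound, the cross-section of $M$ can keep changing shape at infinity. A mode that decays slowly at one scale may then decay quickly at another, and this lowers the count.

\begin{theorem}\label{T:example}
There is a complete metric of bounded geometry on $\real^4$ with $\Ric\ge0$, $\theta>0$ and $\Theta(R)-\theta=O(1/\log R)$ such that, for every $t>0$ and every compactly supported $\mu$,
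\[
\liminf_{L\to\infty}\Big(\frac{\log L}{L}\Big)^4N(L)<\frac{\theta}{4!}.
\]
\end{theorem}

\begin{proof}
{\em The metric.} Let $\vartheta_1,\vartheta_2,\vartheta_3$ be a left-invariant orthonormal coframe on the unit sphere $S^3$, and set
\[
g=dr^2+f^2\big(e^{4\beta}\vartheta_1^2+e^{-2\beta}(\vartheta_2^2+\vartheta_3^2)\big),\qquad\beta(r)=\epsilon\,\chi(r)\sin(\log\log r).
\]
Here $\chi$ is a smooth cutoff that vanishes for $r\le10$ and equals $1$ for $r\ge11$. Fix a non-zero $\kappa\in C_c^\infty(0,1)$ with $0\le\kappa\le1/2$, and define $f$ by
\[
f''=-(2\beta'^2+\kappa)f,\qquad f(0)=0,\quad f'(0)=1.
\]
For small $\epsilon>0$ we have $\int_0^\infty r(2\beta'^2+\kappa)\,dr\le1/2$, so $f'$ decreases to a limit $\alpha\in[1/2,1)$. Since $\beta'=O(1/(r\log r))$, we have $f'-\alpha=O(1/\log r)$. The volume element is $f^3dr$ times that of $S^3$. Hence $\theta=\alpha^3$ and $\Theta(R)-\theta=O(1/\log R)$. The metric is Euclidean near the origin, and its rescalings to dyadic annuli are uniformly smooth and non-degenerate. It thus has bounded geometry.

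The Ricci tensor is diagonal in the given coframe, and
\[
\Ric(\partial_r,\partial_r)=-3f''/f-6\beta'^2=3\kappa\ge0.
\]
For $r\le10$, the other eigenvalues equal $-f''/f+2(1-f'^2)/f^2\ge0$. For $r\ge10$, they equal $2(1-f'^2)/f^2+O(\epsilon/r^2)$, because $|\beta|+r|\beta'|+r^2|\beta''|=O(\epsilon)$. In that range $f'\le f'(1)<1$, and $f'(1)$ does not depend on $\epsilon$. So $\Ric\ge0$ for a small $\epsilon$, which we now fix.

{\em Two invariant subspaces.} The space $L^2(S^3)$ splits into joint eigenspaces of the round Laplacian and of the Hopf field dual to $\vartheta_1$. They are indexed by $l\ge0$ and $m\in\{-l,-l+2,\dots,l\}$, and have dimension $l+1$. On such a space, the non-negative Laplacian of the metric in parentheses acts by
\[
\Lambda_{l,m}(\beta)=e^{-4\beta}m^2+e^{2\beta}\big(l(l+2)-m^2\big).
\]
Let $\mathcal H_1\subseteq L^2(M)$ correspond to $|m|\le l/2$, and let $\mathcal H_2$ be its orthogonal complement. Both subspaces reduce $\Delta$ and multiplication by functions of $r$.

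On the exact cone with $f=\alpha r$ and constant $\beta$, separation of variables shows that $H=-h^2\Delta+r^2/R^2$ has the eigenvalues
\[
\frac1n\Big(2j+1+\sqrt{1+\Lambda_{l,m}(\beta)/\alpha^2}\Big),\qquad j\ge0.
\]
Counting lattice points with $z=m/l$, we find that $\Tr_{\mathcal H_i}(\lambda-H)_+\sim\theta\,p_i(\beta)\lambda^5n^4/5!$ on the cone, where
\[
p_1(\beta)=\int_0^{1/2}\big(e^{2\beta}(1-z^2)+e^{-4\beta}z^2\big)^{-3/2}dz=(1+3e^{6\beta})^{-1/2},\qquad p_2=1-p_1.
\]
On $M$, it follows that
\begin{equation}\label{E:sector}
\Tr_{\mathcal H_i}(\lambda-H)_+\le\big(\theta\,p_i(\beta(R))\lambda^5/5!+o(1)\big)n^4
\end{equation}
as $h\to0$ and $R\to\infty$, uniformly for $0\le\lambda\le3/2$. To see this, fix a small $\eta>0$ and apply the localization formula \eqref{E:ims} with radial cutoffs supported in $\{r\le2\eta R\}$, $\{\eta R\le r\le3R\}$ and $\{r\ge2R\}$. These cutoffs preserve $\mathcal H_i$. The first region contributes $O(\eta^4n^4)$, as in the proof of Lemma \ref{L:semiclassical}(i), and the third contributes nothing. On the second, $g$ agrees up to a factor $1+o(1)$ with the cone metric of parameter $\beta(R)$, so the min-max principle applies. Letting $\eta\to0$ proves \eqref{E:sector}.

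{\em The loss.} Choose the parameters as in \eqref{E:choice}, and regard $\tau$ as uniformly distributed on $[0,\tau_1]$. Then $\log R/(\frac12\log n)$ converges in distribution to a uniform variable $\xi$ on $(0,1)$. The variance of $p_1(\epsilon\sin(x+\log\xi))$ is a positive, continuous and periodic function of $x$. Hence, for large $n$, the variance of $p_1(\beta(R))$ is at least some $v_*>0$ that depends only on the metric.

Let $\bar p$ be the mean of $p_1(\beta(R))$. Take $\lambda_1=1-\eta\,(p_1(\beta(R))-\bar p)$ and $\lambda_2=1$. The mean of $p_1\lambda_1^5+p_2\lambda_2^5$ is at most $1-5\eta v_*+C\eta^2$. For a small fixed $\eta$, this is at most $1-c$ with $c>0$. Proposition \ref{P:upper} and \eqref{E:sector} give
\[
\limsup_{L\to\infty}\frac{(\log L)^4}{L^5}I(L)\le(1-c)\frac{\theta}{5!}.
\]
Since $I$ is the integral of $N$, the theorem follows.
\end{proof}

\section{Summary and Discussion}\label{S:summary}

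We have studied the decay of the principal variances of compactly supported, non-singular measures on non-compact manifolds of bounded geometry. Under the hypotheses of Theorem \ref{T:weyl}, and when $0<\theta<\infty$, the leading term of $\log(1/\sigma_k^2)$ depends only on the dimension and on the asymptotic volume ratio. The scale and the distribution affect only terms of lower order. Under non-negative Ricci curvature, the law holds when the volume ratio converges like $(\log R)^{-p}$ with $p>1$, and it can fail when $p=1$. The algebra behind the counting inequality uses only the splitting \eqref{E:flow} into a self-adjoint and a skew-symmetric part, so it may be useful for other dissipative evolutions.

Several cases are not settled here. For Cartan--Hadamard manifolds with $\theta=\infty$, we have shown that $\log(1/\sigma_k^2)$ lies between $ck^{1/d}$ and $o(k^{1/d}\log k)$, but we have not identified its order. For non-negative sectional curvature with $\theta=0$, Theorem \ref{T:growth} needs a pole and leaves a logarithmic gap. Our lower bounds do not apply to singular measures, such as those supported on submanifolds. Finally, the results concern the population covariance as $k\to\infty$, and we give no error terms or finite-sample statements.

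\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem{ASTB} I.~Azangulov, A.~Smolensky, A.~Terenin, and V.~Borovitskiy. Stationary kernels and Gaussian processes on Lie groups and their homogeneous spaces II: non-compact symmetric spaces. arXiv:2301.13088, 2023.

\bibitem{Belkin} M.~Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. In {\em Proc. 31st Conference on Learning Theory}, 2018.

\bibitem{BDY} M.~Braverman, X.~Dai, and J.~Yan. The classical Weyl law for Schr\"odinger operators on complete Riemannian manifolds. arXiv:2605.07200, 2026.

\bibitem{Brockett} R.~W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. {\em Linear Algebra Appl.}, 146, 1991.

\bibitem{BM} N.~Burq and I.~Moyano. Propagation of smallness and control for heat equations. {\em J. Eur. Math. Soc.}, 25, 2023.

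\bibitem{Buser} P.~Buser. A note on the isoperimetric constant. {\em Ann. Sci. \'Ecole Norm. Sup.}, 15, 1982.

\bibitem{CKP} I.~Castillo, G.~Kerkyacharian, and D.~Picard. Thomas Bayes' walk on manifolds. {\em Probab. Theory Related Fields}, 158, 2014.

\bibitem{CGT} J.~Cheeger, M.~Gromov, and M.~Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. {\em J. Differential Geom.}, 17, 1982.

\bibitem{CY} S.~Y. Cheng and S.-T. Yau. Differential equations on Riemannian manifolds and their geometric applications. {\em Comm. Pure Appl. Math.}, 28, 1975.

\bibitem{Colding} T.~H. Colding. New monotonicity formulas for Ricci curvature and applications. I. {\em Acta Math.}, 209, 2012. Equation numbers refer to arXiv:1111.4715.

\bibitem{CM98} T.~H. Colding and W.~P. Minicozzi II. Weyl type bounds for harmonic functions. {\em Invent. Math.}, 131, 1998.

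\bibitem{CM22} T.~H. Colding and W.~P. Minicozzi II. Parabolic frequency on manifolds. arXiv:2002.11015, 2020.

\bibitem{Davies} E.~B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. {\em Amer. J. Math.}, 109, 1987.

\bibitem{GW} R.~E. Greene and H.~Wu. $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. {\em Ann. Sci. \'Ecole Norm. Sup.}, 12, 1979.

\bibitem{Hamilton} R.~S. Hamilton. A matrix Harnack estimate for the heat equation. {\em Comm. Anal. Geom.}, 1, 1993.

\bibitem{HLM} L.~Hartmann, W.~Li, and W.~Mio. Covariance and principal component analysis on Riemannian manifolds and graphs. arXiv:2609.15753, 2026.

\bibitem{Huang} X.-T. Huang. On the asymptotic behavior of the dimension of spaces of harmonic functions with polynomial growth. {\em J. Reine Angew. Math.}, 762, 2020.

\bibitem{Kuhn} T.~K\"uhn. Covering numbers of Gaussian reproducing kernel Hilbert spaces. {\em J. Complexity}, 27, 2011.

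\bibitem{LS} P.~Li and R.~Schoen. $L^p$ and mean value properties of subharmonic functions on Riemannian manifolds. {\em Acta Math.}, 153, 1984.

\bibitem{LiWang} P.~Li and J.~Wang. Counting massive sets and dimensions of harmonic functions. {\em J. Differential Geom.}, 53, 1999.

\bibitem{LY} P.~Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. {\em Acta Math.}, 156, 1986.

\bibitem{LiKWang} X.~Li and K.~Wang. Parabolic frequency monotonicity on compact manifolds. arXiv:1804.09806, 2018.

\bibitem{LM} A.~Logunov and E.~Malinnikova. Quantitative propagation of smallness for solutions of elliptic equations. In {\em Proc. International Congress of Mathematicians}, 2018. arXiv:1711.10076.

\bibitem{OpenAI} OpenAI. A counterexample to integer-degree harmonic dimension comparison. Preprint, github.com/openai/math, 2026.

\bibitem{Perelman} G.~Perelman. A complete Riemannian manifold of positive Ricci curvature with Euclidean volume growth and nonunique asymptotic cone. In {\em Comparison Geometry}, MSRI Publ. 30, 1997.

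\bibitem{Poon} C.-C. Poon. Unique continuation for parabolic equations. {\em Comm. Partial Differential Equations}, 21, 1996.

\bibitem{Widom} H.~Widom. Asymptotic behavior of the eigenvalues of certain integral equations. II. {\em Arch. Rational Mech. Anal.}, 17, 1964.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Uniform Semiclassical Estimates}\label{A:semiclassical}

\begin{proof}[Proof of Lemma \ref{L:semiclassical}]
By (F1), $h^dk_{h^2s}(x,x)\to(4\pi s)^{-d/2}$ for each $s>0$, uniformly in $x$. The continuity theorem for Laplace transforms then gives
\begin{equation}\label{E:localweyl}
h^d\psi(-h^2\Delta)(x,x)\to(2\pi)^{-d}\int_{\real^d}\psi(|\xi|^2)\,d\xi
\end{equation}
for $\psi=\one_{[0,\lambda']}$ and for $\psi=(\lambda'-\cdot\,)_+$, uniformly in $x$ and $\lambda'\le3$. Choose smooth functions $\chi_i$ supported in unit balls $B(x_i,1)$, with $\sum\chi_i^2=1$ and $\sum|\nabla\chi_i|^2\le C$. We use the IMS localization formula
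\begin{equation}\label{E:ims}
H=\sum_i\chi_iH\chi_i-h^2\sum_i|\nabla\chi_i|^2.
\end{equation}

(i) Let $W_i$ be the infimum of $W$ on $B(x_i,1)$. By \eqref{E:ims},
\[
\Tr(\lambda-H)_+\le\sum_i\Tr\big(\chi_i(\lambda+Ch^2-W_i+h^2\Delta)_+\chi_i\big).
\]
Since $W_i\ge W_*$ on $B(x_i,1)$, the claim follows from \eqref{E:localweyl}.

(ii) Choose $C_d$ so that, for small $h$, every ball of radius $C_dh$ supports a non-zero smooth function with $\|h\nabla w\|^2\le\|w\|^2/2$. A maximal $2C_dh$-separated subset of $B_{R/2}$ has at least $c_dh^{-d}V(R/2)$ points. The corresponding functions have disjoint supports in $B_R$, and their span is the required subspace.

(iii) For $0\le\lambda\le2$, part (i) and \eqref{E:phase} give
\[
\Tr(\lambda-H)_+\le\Big(\frac{\theta\lambda^{d+1}}{(d+1)!}+o(1)\Big)\Big(\frac R{2h}\Big)^d.
\]
For the reverse inequality, let $\Pi_i$ be the spectral projection of $-h^2\Delta$ for the interval $[0,\lambda-r(x_i)^2/R^2]$, and put $\gamma=\sum_i\chi_i\Pi_i\chi_i$. Then $0\le\gamma\le1$, so $\Tr(\lambda-H)_+\ge\Tr((\lambda-H)\gamma)$. The diagonal of $\gamma$ is supported in $B_{2R}$ and is $O(h^{-d})$. Replacing $W$ by $r(x_i)^2/R^2$ in the $i$th term therefore changes the last trace by $o((R/h)^d)$ in total. Moreover,
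\[
\Tr(-h^2\Delta\,\chi_i\Pi_i\chi_i)=\Tr\big(\chi_i^2(-h^2\Delta)\Pi_i\big)+h^2\Tr\big(|\nabla\chi_i|^2\Pi_i\big).
\]
Now \eqref{E:localweyl} and \eqref{E:phase} give the matching lower bound. The functions $\lambda\mapsto\Tr(\lambda-H)_+$ are convex, so their asymptotics may be differentiated at $\lambda=1$. This yields the eigenvalue count.
\end{proof}

\subsection{Smoothing a Weight}\label{A:smoothing}

\begin{proof}[Proof of Lemma \ref{L:smoothing}]
We use the Riemannian convolution of Greene and Wu \cite{GW}. Let $\phi$ be a smooth radial probability density supported in the unit ball of $\real^d$, put $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$, and define
\[
\rho(x)=\int_{T_xM}\rho_0(\exp_xv)\,\phi_\delta(v)\,dv.
\]
The first two bounds in (i) are immediate. The formulas below for $\nabla\rho$ and $\nabla^2\rho$ are linear in $\rho_0$ and have smooth kernels, so we may derive them as if $\rho_0$ were smooth.

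Let $c$ be a geodesic with $c(0)=x$ and unit velocity $\xi$. Extend $v\in T_xM$ to a parallel field along $c$, and let $c_v=\exp_cv$. Identify the tangent space at $\exp_xv$ with $T_xM$ by radial parallel transport, and let $Y(v)\in T_xM$ represent $\nabla\rho_0(\exp_xv)$. The velocity of $c_v$ is the end value of a Jacobi field with zero initial derivative, and its covariant acceleration vanishes when $v=0$. Hence
\[
c_v'(0)=\xi+O(|v|^2),\qquad c_v''(0)=S_\xi v+O(|v|^2),
\]
with $S_\xi$ linear. By bounded geometry, all these terms are smooth in $(x,v)$ with uniform bounds.

Differentiating once along $c$ gives
\begin{equation}\label{E:gradient}
\nabla\rho(x)=\int(\mathrm{Id}+O(|v|^2))Y(v)\,\phi_\delta(v)\,dv.
\end{equation}
Together with Jensen's inequality, this proves (ii). Changing variables to $y=\exp_xv$ and differentiating the kernel proves the rest of (i).

Differentiating twice along $c$ gives
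\[
E(\xi,\xi)=\int\Big(E_0(c_v',c_v')+(|c_v'|^2-1)+\inner{Y(v)}{c_v''}\Big)\phi_\delta(v)\,dv.
\]
The only error term of first order in $v$ is $\inner{Y(v)}{S_\xi v}$. Since $\phi$ is radial, $v\phi_\delta(v)=-\delta^2\nabla\psi_\delta(v)$, where $\psi_\delta=\delta^{-d}\psi(\cdot/\delta)$ for a smooth $\psi$ supported in the unit ball. We integrate that term by parts. The derivative $DY$ is a linear combination of $E_0+g$ and $\nabla\rho_0$ with uniformly smooth coefficients. It follows that
\begin{equation}\label{E:hessian}
E(\xi,\xi)=\int E_0(c_v',c_v')\,\phi_\delta(v)\,dv+\mathcal R(\xi,\xi),
\end{equation}
where $\mathcal R$ is obtained by integrating $E_0$, $\nabla\rho_0$ and the constant $1$ against kernels supported in $\{d_g(x,y)\le\delta\}$. The $j$th derivatives of these kernels in $x$ are $O(\delta^{2-d-j})$. Thus
\[
|\nabla^j\mathcal R|\le C\delta^{2-j}(m+\jr).
\]
The $j$th derivative of the first term in \eqref{E:hessian} is $O(\delta^{-j}m)$, which proves the bound on $\nabla^jE$ in (iii). Under the hypotheses of (iv), that first term has the sign of $E_0$, and $m\le C\jr$. This proves the bound on $E$ in (iv).

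Finally, let $\bar Y=\int Y\phi_\delta\,dv$. We have $|Y|\le C\jr$, so the Poincar\'e inequality for functions of bounded variation gives
\[
\int|Y|^2\phi_\delta\,dv-|\bar Y|^2\le C\jr\int|Y-\bar Y|\,\phi_\delta\,dv\le C\delta\jr(m+\jr).
\]
Together with \eqref{E:gradient}, this yields
\[
J(x)=\int J_0(\exp_xv)\,\phi_\delta(v)\,dv+O\big(\delta\jr(m+\jr)\big).
\]
The bounds on $J$ in (iii) and (iv) follow.
\end{proof}

\end{document}
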